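\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\blacksquare$}}
\newcommand{\Bav}{Borda$\mbox{}_{av}$}

\begin{document}
\sloppy

\title{Manipulation with Partial Votes:\\
A Direct Reduction from Exact Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a voter ranks only some of the candidates, one version of the
Borda count shares the unused points equally among the rest.
Narodytska and Walsh proved that manipulation of this rule by a
coalition of weighted voters is NP-hard with three candidates, ties
being broken in the coalition's favour. Their proof, and the later
proofs we know, first establish the hardness of a special variant of
subset sum. We give a short proof that needs no such variant. It is a
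single reduction from exact cover, with one manipulator for each set,
in which the manipulators who truncate their votes form the cover.
Under the same assumptions on weights and ties, the reduction extends
to every fixed number $m\geq 3$ of candidates, both for this rule and
for Copeland's method.
\end{abstract}

\section{INTRODUCTION}

Many elections accept a ballot that lists a few favourites and leaves
out everyone else. Such partial votes give strategic voters extra
options, so a proof that manipulation is hard with complete votes may
break down when they are allowed. Narodytska and Walsh \cite{nw} examined
this question for several voting rules. Their main technical result
(Proposition~5 in \cite{nw}) concerns \Bav, the Borda count in which
unranked candidates share the remaining points. It says that coalition
manipulation with weighted votes is NP-hard for three candidates, when
ties go to the manipulators. This is the theorem we prove again.

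The proofs known to us all have two stages. Narodytska and Walsh reduce
3SAT to a subset sum problem whose numbers come in equal pairs, and
then reduce that problem to manipulation. Fitzsimmons and Hemaspaandra
\cite{fh} reduce number partitioning to a problem they call
Partition$'$, which asks for two disjoint subsets whose sums differ by
a given amount, and then build an election. Theirs is the shortest
complete proof we know. Menon and Larson \cite{ml,mlsp} go through a
similar problem, Fixed-Difference Subset Sum. These later papers also
obtain results that we do not pursue, on single-peaked electorates and
on other scoring rules.

We show that the intermediate problem can be dropped, together with the
auxiliary numbers used to prove it hard. Both of our ingredients are
old. The two fixed votes, and the three-way tie they force, come from
\cite{nw}. The weights are those of Karp's reduction from exact cover
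to knapsack \cite{karp}, written in a larger base. Our contribution is
to notice that the two fit together with nothing in between, if a
manipulator selects a set by \emph{truncating} a vote. The same
construction handles weighted manipulation of both \Bav\ and Copeland's
method for any fixed $m\geq 3$ candidates.

\section{BACKGROUND}

A vote ranks $k$ of the $m$ candidates in a linear order, and is
\emph{partial} if $k<m$. Each vote has a positive integer weight,
written in binary, and counts as that many identical votes. We use two
rules.
\begin{description}
\item[\Bav:] The candidate in position $i\leq k$ receives $m-i$ points.
Each unranked candidate receives $(m-k-1)/2$, the mean of the unused
scores. Every vote thus hands out $m(m-1)/2$ points per unit of weight.
The largest total wins.
\item[Copeland:] Unranked candidates are tied below the ranked ones. In
the contest between two candidates, a vote gives its weight to the one
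it prefers, or half to each if it ranks neither. The one with more
weight beats the other. A candidate's score is the number of contests
won minus the number lost, and the largest score wins.
\end{description}
Under both rules, ranking $m-1$ candidates has the same effect as
ranking all $m$, so we identify these votes.

In \emph{weighted coalition manipulation} we are given some fixed
weighted votes, the weights of the manipulators, and a candidate $p$.
We ask if the manipulators can choose votes, complete or partial, that
make $p$ win. As in \cite{nw}, ties are broken in favour of $p$
throughout.

In \emph{exact cover} we are given subsets $S_1,\ldots,S_n$ of
$U=\{0,\ldots,u-1\}$, and ask if some of them can be selected so that
each element of $U$ lies in exactly one selected set. This problem is
NP-complete \cite{karp}, and our proofs use no other result. We may
assume that $U$ and all the $S_i$ are nonempty and that each element
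lies in some $S_i$.

\section{SCORING RULES}

\subsection{Borda and three candidates}

With complete votes, weighted manipulation of the Borda count is
NP-hard for three candidates $a$, $b$ and $p$, because the coalition
may have to divide its second places evenly between $a$ and $b$
\cite{csl}. Under \Bav\ an even division is trivial, since everyone can
vote for $p$ alone. Indeed, a manipulator of weight $2w$ who ranks $p$
first has three choices, which award the following points.
\[
\begin{array}{l|ccc}
\mbox{vote} & p & a & b\\ \hline
p>a>b & 4w & 2w & 0\\
p \mbox{ alone} & 4w & w & w\\
p>b>a & 4w & 0 & 2w
\end{array}
\]
So $b$ receives zero, one or two copies of $w$. We will require $b$ to
receive a number whose digits are all 1. This leaves no room for a
second copy.

\begin{proposition}\label{p:main}
With partial votes allowed, weighted coalition manipulation of \Bav\ is
NP-hard for three candidates. This holds even if there are just two
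fixed votes, both complete.
\end{proposition}
\myproof
Given an instance of exact cover, we write its sets as numbers in base
$B=2n+1$:
\[
w_i=\sum_{j\in S_i}B^j, \qquad t=\sum_{j\in U}B^j .
\]
There is one manipulator of weight $2w_i$ for each set $S_i$. Let $W$
be their total weight, so that $t<W<B^u$. The fixed votes are $a>b>p$
with weight $t$, and $b>a>p$ with weight $W-t$. They give $0$ points to
$p$ and $2W-t$ to $b$. All weights have $O(u\log B)$ bits, and the
construction takes polynomial time. The total weight of all votes is
$2W$, so the three final scores always sum to $6W$.

Suppose there is an exact cover. Let the manipulators for its sets vote
for $p$ alone, and let the others vote $p>a>b$. The numbers $w_i$ in
the cover sum to $t$, so $b$ finishes with $2W$ points. So does $p$,
and therefore so does $a$. Hence $p$ wins.

Conversely, suppose $p$ wins. Since $p$ has at most $2W$ points and the
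scores sum to $6W$, all three scores equal $2W$. Thus every manipulator
ranks $p$ first, and together they give $b$ exactly $t$ points. The
$i$th manipulator contributes $x_iw_i$ of these, where
$x_i\in\{0,1,2\}$. Hence
\begin{equation}\label{e:digits}
\sum_{j\in U}\Bigl(\,\sum_{i:\,j\in S_i}x_i\Bigr)B^j
=\sum_{i=1}^n x_iw_i=t=\sum_{j\in U}B^j .
\end{equation}
Each sum in brackets is a nonnegative integer less than $B$. As
expansions in base $B$ are unique, each such sum is 1. Every element
therefore lies in exactly one set with $x_i>0$, and these sets are an
exact cover.
\myqed

\medskip
For example, take the sets $\{0,1\}$, $\{1,2\}$ and $\{2\}$. Any base
above $2n$ will do, so we use decimal. The manipulators have weights
22, 220 and 200. The fixed votes have weights 111 and 331, and give 553
points to $a$ and 773 to $b$. The first and third sets are an exact
cover. If their manipulators vote for $p$ alone and the second votes
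$p>a>b$, each candidate finishes with 884 points.

Table~\ref{t:compare} compares this proof with two earlier ones. Both
of those already use a digit 1 in the target to limit which numbers
are chosen, a device also familiar from knapsack problems with
repetition. However, they store the hard instance in \emph{other}
digits, as clauses in \cite{nw} and as the numbers to be partitioned in
\cite{fh}. They therefore need two blocks of digits, and extra numbers
to fill up one of the blocks. With exact cover, the digits that limit
the choices are themselves the instance, and one comparison of digits
finishes the argument.

Note that the choice of starting problem conceals no work. Exact cover
is an ordinary selection problem with two options for each set, and the
manipulator's third option is dealt with by (\ref{e:digits}). In fact,
Karp \cite{karp} obtains the hardness of number partitioning from that
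of exact cover, by way of knapsack.

\begin{table*}[t]
\centering
\small
\begin{tabular}{|l|l|l|l|}
\hline
Proof & Starts from & Intermediate problem & Manipulators\\
\hline\hline
\cite{nw}, Proposition 5 & 3SAT & subset sum with paired numbers &
two per variable, one per clause\\
\cite{fh}, Theorems 1 and 5 & number partitioning & Partition$'$ &
two per number\\
Proposition~\ref{p:main} & exact cover & none & one per set\\
\hline
\end{tabular}
\caption{Proofs that weighted coalition manipulation of \Bav\ is
NP-hard for three candidates.}\label{t:compare}
\end{table*}

\subsection{Borda and more candidates}

The proof of the main theorem is now complete. It extends to larger
elections if we put the additional candidates in the middle of the
fixed votes.

\begin{proposition}\label{p:many}
With partial votes allowed, weighted coalition manipulation of \Bav\ is
NP-hard for every fixed number $m\geq 3$ of candidates.
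\end{proposition}
\myproof
Define $w_i$, $t$, $W$ and the manipulators as before, now with
$B=2mn$. The fixed votes are
\[
\begin{array}{ll}
a>b>c_1>\cdots>c_{m-3}>p & \mbox{with weight } t,\\
b>a>c_1>\cdots>c_{m-3}>p & \mbox{with weight } W-t.
\end{array}
\]
The mean final score is always $A=(m-1)W$. The fixed votes give $A-t$
points to $b$, and $p$ can reach at most $A$.

Given an exact cover, let every manipulator begin with
$p>c_{m-3}>\cdots>c_1$. Those in the cover stop there, and the others
continue with $a>b$. Then $p$ scores $A$, each $c_j$ scores
$(m-j-2)W+(j+1)W=A$, and $b$ scores $(A-t)+t=A$. So $a$ also scores
$A$, and $p$ wins.

Conversely, if $p$ wins then all scores equal $A$, so the manipulators
give $b$ exactly $t$ points. Let $x_i$ be twice the score that the
$i$th manipulator gives $b$ per unit of weight. This is an integer
between $0$ and $2(m-1)$, and $\sum_i x_iw_i=t$. Thus (\ref{e:digits})
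holds with each bracketed sum less than $B$, and the sets with $x_i>0$
are an exact cover.
\myqed

\section{TOURNAMENT GRAPH RULES}

For Copeland's method with weighted and partial votes, Narodytska and
Walsh proved hardness with four candidates and conjectured it with
three. The conjecture was settled independently in \cite{fh} and
\cite{ml}. The election we have just built gives both results.

\begin{proposition}\label{p:copeland}
With partial votes allowed, weighted coalition manipulation of
Copeland's method is NP-hard for every fixed number $m\geq 3$ of
candidates.
\end{proposition}
\myproof
Take the election from the proof of Proposition~\ref{p:many}. Let $x_i$
be 0 if the $i$th manipulator prefers $a$ to $b$, 1 if that manipulator
ranks neither, and 2 otherwise. In the contest with $a$, candidate $b$
receives $W-t+\sum_i x_iw_i$ of the total weight $2W$. So $a$ and $b$
tie exactly when $\sum_i x_iw_i=t$.

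Given an exact cover, let the manipulators vote as in that proof. Then
$a$ and $b$ tie. Every other pair is ordered one way by both fixed
votes and the opposite way by all manipulators, so it also ties. Hence
$p$ wins.

Conversely, suppose $p$ wins. The fixed votes carry half of the weight.
Therefore $p$ beats nobody, and $a$ and $b$ can lose only to each
other. If one of them beat the other, it would have a positive score
and finish ahead of $p$. So they tie. Equation (\ref{e:digits}) then
holds with each bracketed sum at most $2n<B$, and the sets with $x_i>0$
are an exact cover.
\myqed

\section{CONCLUSIONS}

We have proved that weighted coalition manipulation of \Bav\ with three
candidates is NP-hard by one direct reduction from exact cover.
Truncation defeats the usual reduction from number partitioning, but
here it is the means by which a set is selected. The same construction
covers Copeland's method, and any larger fixed number of candidates for
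either rule.

Like the earlier reductions, ours uses exponentially large weights.
This cannot be avoided unless P${}={}$NP: with a fixed number of
candidates and polynomially bounded weights, dynamic programming over
the scores or the pairwise totals decides manipulation in polynomial
time. Our proofs thus say nothing about unweighted elections with many
candidates, which are also studied in \cite{nw}. It would be
interesting to know if exact cover gives equally direct proofs for
other rules and other ways of scoring tied candidates.

\end{document}
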